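# Mini-Max Estimation of a Linear Functional under Quartic Loss and Fewer than Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=A\theta+\xi\in\mathbb R^n$, where $\theta$ lies in a convex set and the $\xi_i$ are independent and centered, with $E|\xi_i|^q\le1$ for some $2<q<4$. Every non-constant linear estimator of a linear functional $L(\theta)$ then has infinite maximal *quartic* risk. Let $\omega_l$ be the modulus of continuity of $L$ after the least favorable deletion of $l$ observations, so that $\omega_0^4$ is the order of the risk in Gaussian noise. For $q=3$ we construct an estimator with quartic risk at most $C\omega_0^2\,\omega_1\,\omega_2^{1/2}\omega_3^{1/4}\cdots$, where $C$ is an absolute constant. For $q<3$ no weighted geometric mean of the $\omega_l^4$ bounds the risk in all problems. For the $p$-th power loss and $j\ge1$, a bound $C\omega_j^p$ holds in all problems if and only if $p\le2(1+\varrho+\dots+\varrho^j)$, where $\varrho=(q-2)/2$. The estimator is built from linear estimators by taking maxima and minima.

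## 1 Introduction

The estimation problem of this paper is as follows. One observes

$$Y=A\theta+\xi\in\mathbb R^n,\qquad\theta\in\Theta,\tag{1.1}$$

where $\Theta$ is a convex subset of a real vector space and $A$ is a known linear map. The value $L(\theta)$ of a known linear functional is to be estimated. We call $(\Theta,A,L)$ a *problem*. The law of $\xi$ belongs to the class $\mathcal P_q$ of laws with independent coordinates, $E\xi_i=0$ and $E|\xi_i|^q\le1$. The minimax risk for the $p$-th power loss is

$$R_p(q)=\inf_{\hat L}\ \sup_{\theta\in\Theta,\ P\in\mathcal P_q}E|\hat L(Y)-L(\theta)|^p .\tag{1.2}$$

In Gaussian noise, linear estimators are minimax up to a constant factor. This was shown by Ibragimov and Hasminski [10] and Donoho [5] for quadratic loss, and by Helmes and Srinivasan [8] for quartic loss and symmetric $\Theta$. The quartic risk of a linear estimator involves four moments of the noise, and for $q<4$ its supremum over $\mathcal P_q$ is infinite unless the estimator is constant. We ask how many of these four moments a non-linear estimator needs.

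Some redundancy in the data is required, since otherwise a large error cannot be recognized. If the sample splits into enough blocks, each of which identifies $L$ accurately, then two moments suffice: one takes a median over the blocks [9], [15]. For the mean of a sample there is a sharp theory, cf. [2], [4], [17]. For regression with a fixed design and $d$ unrestricted coefficients, Sun, Zhou and Fan [16] obtain Gaussian-type deviation bounds when $n$ is at least of order $d^2$. Averkamp and Houdré [1] give moment conditions under which wavelet thresholding keeps its Gaussian quadratic risk. These results do not cover (1.1) in general, where even two disjoint blocks identifying $L$ need not exist.

We measure redundancy by the modulus of continuity $\omega_l$ of $L$ after the least favorable deletion of $l$ observations, see (2.1). Let $2<q<4$ and $\varrho=(q-2)/2$. Our main result is that every problem with $0<\omega_0<\infty$ admits an estimator such that

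$$P\big(|\hat L-L(\theta)|\ge C_qt\big)\le16\min\Big\{\Big(\frac{\omega_0}t\Big)^q,\ \prod_{l\ge0}\min\Big(1,\frac{\omega_l}t\Big)^{2\varrho^l}\Big\},\qquad t\ge\omega_0.\tag{1.3}$$

The constant $C_q$ depends on $q$ only. Among problems with prescribed bounds on the moduli, (1.3) is best possible, up to constants depending on the number of factors smaller than one. It follows from a moment form of (1.3) that

$$R_4(3)\le C\,\omega_0^2\,\omega_1\,\omega_2^{1/2}\,\omega_3^{1/4}\cdots,\tag{1.4}$$

whereas for $q<3$ no such inequality holds with any exponents summing to four. The simpler bound $R_4(q)\le C\omega_2^4$ holds for all problems exactly when $q\ge1+\sqrt5$. All necessity statements concern bounds valid for every problem; an individual problem may be easier.

Section 2 collects two known tools. The estimator is constructed in Section 3, and the matching lower bound is proved in Section 4. In Section 5 we determine the thresholds for power losses and give conditions under which the Gaussian linear risk of [8] is attained with its constant. Section 6 contains examples.

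## 2 Preliminaries and Notations

Throughout, $2<q<4$ and

$$\varrho=\frac{q-2}2\in(0,1),\qquad N=\frac q{1-\varrho}>2 .$$

The norm $\|\cdot\|$ is Euclidean, and a *linear estimator* has the form $c+\langle m,Y\rangle$. For $S\subset\{1,\dots,n\}$ and $l\ge0$ put

$$\omega(S)=\sup\Big\{L(\theta)-L(\theta'):\ \theta,\theta'\in\Theta,\ \sum_{i\notin S}(A\theta-A\theta')_i^2\le1\Big\},\qquad\omega_l=\max_{|S|\le l}\omega(S).\tag{2.1}$$

The sequence $\omega_l$ is nondecreasing and may reach $+\infty$. For $l\ge n$ it equals the length of the interval $L(\Theta)$. In the unrestricted linear model, $\omega(S)^2$ is the variance, for unit noise, of the least squares estimator based on the observations outside $S$. We assume $0<\omega_0<\infty$.

The class $\mathcal P_q$ contains the law with $\mathcal N(0,\frac12)$ coordinates. Under this law, every test between two mean vectors at distance at most one has an error probability of at least $\Phi(-1/\sqrt2)>\frac15$. Hence every problem satisfies

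$$R_p(q)\ge\tfrac15(\omega_0/2)^p.\tag{2.2}$$

The first lemma is a simple form of the results of [5], [10].

**Lemma 2.1** *If $\omega(S)<\infty$, there is a linear estimator $L_S=c_S+\langle m^S,Y\rangle$ with $m^S_i=0$ for $i\in S$, with $\|m^S\|\le\omega(S)$, and with*

$$|L_S-L(\theta)-\langle m^S,\xi\rangle|\le\omega(S)\quad\text{for all }\theta\in\Theta.$$

**Proof.** Discard the coordinates in $S$ and write $\omega=\omega(S)$. Consider the convex set $G$ of all pairs $(x,u)=(A\theta-A\theta',L(\theta)-L(\theta'))$. Moving $\theta$ towards $\theta'$ shows that $u\le\omega\max(1,\|x\|)$ on $G$. Thus $G$ misses the open convex set $O=\{u>\omega(1+\|x\|)\}$.

Some non-zero form $\lambda u-\langle m,x\rangle$ is therefore at most $\beta$ on $G$ and at least $\beta$ on $O$. Boundedness from below on $O$ gives $\|m\|\le\lambda\omega$. We may thus take $\lambda=1$, and then $\beta\le\omega$. So the function $L(\theta)-\langle m,A\theta\rangle$ oscillates by at most $\omega$ on $\Theta$. Let $c_S$ be one of its values. $\diamond$

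The second lemma is an inequality of Fuk and Nagaev [6].

**Lemma 2.2** *Let $X_i$ be independent and centered, with $\sum EX_i^2\le1$. For $T>0$ and $R\ge e$,*

$$P\Big(\Big|\sum X_i\Big|>RT,\ \max|X_i|\le T\Big)\le2T^{-2R}.$$

**Proof.** The function $(e^x-1-x)/x^2$ is increasing. Hence, for $\lambda>0$,

$$E\exp\Big(\lambda\sum\min(X_i,T)\Big)\le\exp\big((e^{\lambda T}-1)/T^2\big).$$

With $e^{\lambda T}=1+RT^2$, Markov's inequality bounds the upper tail by $e^R(1+RT^2)^{-R}\le T^{-2R}$. The lower tail is treated in the same way. $\diamond$

## 3 A Mini-Max of Linear Estimators

Let $0<s_0\le s_1\le\dots\le\infty$ with $s_0<\infty$. For $t\ge0$ define

$$T_l=\max(1,t/s_l),\qquad\tau_l=\log T_l,\qquad B(t)=\max\Big\{T_0^q,\ \prod_{l\ge0}T_l^{2\varrho^l}\Big\}.\tag{3.1}$$

The $T_l$ are nonincreasing in $l$. The function $B$ is finite, nondecreasing and unbounded, and $B(s_0)=1$.

**Theorem 3.1** *Suppose that $\omega_l\le s_l$ for all $l$. There is an estimator $\hat L$ such that, for all $\theta\in\Theta$ and $P\in\mathcal P_q$,*

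$$E\,B\Big(\frac{|\hat L-L(\theta)|}{20N}\Big)\le16 .\tag{3.2}$$

*It is obtained from the linear estimators $L_S$ with $s_{|S|}<\infty$ by taking maxima and minima and adding constants.*

Taking $s_l=\omega_l$ and applying Markov's inequality gives (1.3). We first describe the construction and prove two lemmas.

Two players, $+$ and $-$, try to raise and to lower the estimate. A move consists in declaring an observation to be an outlier. That observation is deleted and the linear estimator is recomputed. Each player has a budget, which limits how improbable his declarations may be. The conversion of a two-player protocol into a formula of maxima and minima is in the spirit of Karchmer and Wigderson [11].

For $s_{|S|}<\infty$ put $w^S=m^S/(2s_{|S|})$, so that $\|w^S\|\le\frac12$. A *position* of length $l\ge0$ is a sequence

$$\pi=\big((i_0,e_0),\dots,(i_{l-1},e_{l-1})\big),\qquad e_r\in\{+,-\},$$

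such that, with $S_r=\{i_0,\dots,i_{r-1}\}$, we have $s_r<\infty$ and $w_r:=|w^{S_r}_{i_r}|>0$ for all $r<l$. The indices $i_r$ are then distinct, so there are finitely many positions.

Write $S(\pi)=S_l$ and $W(\pi)=\prod_{r<l}w_r^2$. The one-step extensions of $\pi$ have total weight at most $W(\pi)/2$. Consequently

$$\sum_\pi W(\pi)\le2.\tag{3.3}$$

Fix $t>s_0$. The *cost* of player $e$ is

$$K_e(\pi)=W(\pi)\prod_{r<l,\ e_r=e}\Big(\frac{T_r}{w_r}\Big)^q .\tag{3.4}$$

A position is *admissible* if both costs are smaller than $B(t)$ at that position and at all its initial segments. The empty position is admissible.

**Lemma 3.2** *If $\pi$ is admissible and has length $l$, then $T_l>1$, and $B(t)\le T_l^NK_e(\pi)$ for both players $e$.*

**Proof.** For $l=0$ we have $T_0>1$ and $K_e=1$. Also $B(t)\le T_0^N$, because $N\ge q$ and $N\ge2/(1-\varrho)$.

Let $l\ge1$. The first move costs its author at least $T_0^q$. Hence $B(t)>T_0^q$, and therefore $\log B(t)=2\sum_r\varrho^r\tau_r$.

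Call $\log(B(t)/K_e)$ the *reserve* of player $e$. All reserves along $\pi$ are positive. Let $u$ be the reserve of the author of move $r$ just before that move, and let $v$ be the reserve of his opponent. With $y=\log(1/w_r)$, the move changes them to

$$u'=u-q\tau_r-(q-2)y,\qquad v'=v+2y.\tag{3.5}$$

Since $2\varrho=q-2$,

$$\varrho(u'+v')\le u'+\varrho v'=u+\varrho v-q\tau_r .\tag{3.6}$$

Let $\Sigma_r$ be the sum of the two reserves after $r$ moves. Initially $u=v=\log B(t)$, and $1+\varrho=q/2$. Thus (3.6) gives

$$\varrho\Sigma_1\le q\sum_{r\ge1}\varrho^r\tau_r,\qquad\varrho\Sigma_{r+1}\le\Sigma_r-q\tau_r\quad(1\le r<l).$$

By induction,

$$0<\Sigma_l\le q\sum_{r\ge l}\varrho^{r-l}\tau_r\le N\tau_l .$$

So $\tau_l>0$, and each reserve is at most $N\tau_l$. $\diamond$

In particular $s_l<t$ at an admissible position of length $l$, so $L_{S(\pi)}$ is defined there. By backward recursion over admissible positions put

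$$V_t(\pi)=\min\Big\{\min_iV_t\big(\pi,(i,-)\big),\ \max\Big[L_{S(\pi)},\ \max_iV_t\big(\pi,(i,+)\big)\Big]\Big\}.\tag{3.7}$$

Here $i$ runs over the admissible extensions, with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Let $V_t$ be the value at the empty position. We use it for $t=t_k:=2^ks_0$, $k\ge1$.

One random variable will control all these levels. Let $|S|=l$ and $s_l<\infty$. Let $D_S$ be the largest value of $T^N$ among the numbers $T=t_k/s_l>1$ for which

$$\max_i|w_i^S\xi_i|\le T\quad\text{and}\quad|\langle w^S,\xi\rangle|>2NT .\tag{3.8}$$

Put $D_S=0$ if there is no such $T$, or if $s_l=\infty$. Lemma 2.2 with $R=2N$ gives

$$ED_S\le\sum_T2T^{-3N}\le2\sum_{k\ge0}2^{-6k}<3 .$$

Define

$$F=\sum_\pi\ \sum_{e=\pm}W(\pi)\,\big(1+D_{S(\pi)}\big)\prod_{r:\,e_r=e}|\xi_{i_r}|^q ,\tag{3.9}$$

where $\pi$ runs over all positions. The variable $F\ge1$ depends on neither $\theta$ nor $t$. Since $D_S$ involves only coordinates outside $S$, independence and (3.3) yield

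$$EF\le16.\tag{3.10}$$

**Lemma 3.3** *If $t=t_k$, $k\ge1$, and $F<B(t)$, then $|V_t-L(\theta)|\le5Nt$.*

**Proof.** Call a position *$e$-honest* if $w_r|\xi_{i_r}|>T_r$ for every move $r$ of player $e$. By (3.4) and (3.9), such a position satisfies

$$K_e(\pi)\big(1+D_{S(\pi)}\big)\le F<B(t).\tag{3.11}$$

Let $\pi$ be admissible and $e$-honest, of length $l$, and let $S=S(\pi)$. There are two cases.

(a) Some $i$ has $|w_i^S\xi_i|>T_l$. Then $(\pi,(i,e))$ is $e$-honest. By (3.11) the cost of $e$ remains below $B(t)$, while the cost of his opponent decreases. So this extension is admissible.

(b) There is no such $i$. Lemma 3.2 and (3.11) give $T_l=t/s_l>1$ and $D_S<T_l^N$. By the definition of $D_S$, it follows that $|\langle w^S,\xi\rangle|\le2NT_l$. Lemma 2.1 now gives

$$|L_S-L(\theta)|\le s_l+4Ns_lT_l\le5Nt.$$

Moves of the opponent preserve $e$-honesty. We argue by backward induction in (3.7).

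At every admissible $(-)$-honest position we have $V_t(\pi)\le L(\theta)+5Nt$. Indeed, in case (a) the first entry of the outer minimum obeys this bound. In case (b) all entries of the maximum obey it.

At every admissible $(+)$-honest position we have $V_t(\pi)\ge L(\theta)-5Nt$. Here the first entry of the outer minimum always obeys the bound. In either case, so does at least one entry of the maximum.

The empty position is honest for both players, which proves the lemma. $\diamond$

**Proof of Theorem 3.1.** We combine the levels by a variant of the interval methods of [13] and [4]. Let

$$I_k=[V_{t_k}-5Nt_k,\ V_{t_k}+5Nt_k].$$

Start with $U_0=L_\emptyset$, and let $U_k$ be the point of $I_k$ nearest to $U_{k-1}$. All $V_{t_k}$ and all $U_k$ lie between the smallest and the largest $L_S$. So the sequence $U_k$ is constant once $5Nt_k$ exceeds the spread of the $L_S$. Let $\hat L$ be its final value.

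Let $k^*\ge1$ be the least $k$ with $B(t_k)>F$. By Lemma 3.3, $L(\theta)\in I_k$ for all $k\ge k^*$. Projection onto an interval containing $L(\theta)$ does not increase the distance to $L(\theta)$. Hence, with $t_0=s_0$,

$$|\hat L-L(\theta)|\le10Nt_{k^*}=20Nt_{k^*-1},\qquad B(t_{k^*-1})\le F.\tag{3.12}$$

The second inequality holds also for $k^*=1$, since $B(t_0)=1$. Now (3.2) follows from (3.10). $\diamond$

**Remark 1.** One may take $s_l=\infty$ for $l>j$. For fixed $j$, the construction then uses $O(n^j)$ linear estimators, and each $V_t$ is computed from them in $O(n^j)$ operations. In the unrestricted linear model the $L_S$ may be taken to be the least squares estimates with at most $j$ observations left out.

## 4 The Lower Bound

We now show that the function $B$ cannot be replaced by one of larger order.

**Theorem 4.1** *Let $(s_l)$ and $B$ be as in (3.1). Let $j\ge0$, $h=j+1$ and $s_0\le t\le s_{j+1}$. There are a problem with symmetric $\Theta$ and $\omega_l\le s_l$ for all $l$, and a law in $\mathcal P_q$ with identically distributed symmetric coordinates, such that every estimator satisfies*

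$$\sup_{\theta\in\Theta}P\Big(|\hat L-L(\theta)|\ge\frac t{\sqrt{8h}}\Big)\ge\frac1{4(h+1)(4h)^h}\cdot\frac1{B(t)}.\tag{4.1}$$

*The estimator may depend on the law of the noise. Moreover, $\omega_0\ge s_0/(\sqrt2\,h)$.*

The problem consists of noisy partial sums on a tree, a weighted version of the design in [7]. Errors on one half of a path are confused with errors on the other half, as in the theory of cycle codes [3]. The paths are counted by the second moment method, cf. [14].

**Proof.** *Step 1: the parameters.* We let the players of Section 3 alternate, each spending his whole reserve. Put $\beta=\log B(t)$ and define recursively

$$u_0=\beta,\qquad y_l=\frac{u_l-q\tau_l}{q-2},\qquad u_1=\beta+2y_0,\qquad u_{l+1}=2y_l\quad(l\ge1).$$

By (3.1), $u_0\ge q\tau_0$ and

$$\varrho u_1=(1+\varrho)\beta-q\tau_0\ge q\sum_{r\ge1}\varrho^r\tau_r .$$

For $l\ge1$ we have $\varrho u_{l+1}=u_l-q\tau_l$. Induction gives $u_l\ge q\sum_{r\ge l}\varrho^{r-l}\tau_r$ for $l\ge1$. Thus $y_l\ge0$ for all $l$. Set

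$$z_l=e^{y_l}\ge1,\qquad b_l=\lceil z_l^2\rceil,\qquad a_l=z_lT_l\ge1 .$$

By (3.5), the two reserves after move $l$ are $0$ and $u_{l+1}\ge0$. This says that, for every $l$ and either parity,

$$\prod_{r\le l}z_r^2\prod_{r\le l,\ r\text{ of that parity}}a_r^{-q}\ \ge\ \frac1{B(t)}.\tag{4.2}$$

*Step 2: the problem.* Take a tree with root $o$ and levels $0,\dots,j$. The root has $b_0$ children, which form level $0$. Each vertex of level $l-1$ has $b_l$ children, $1\le l\le j$.

The parameter $\theta\in\mathbb R^d$ assigns a number to each of the $d$ leaves. Write $\theta_v$ for the sum over the leaves at or below $v$. There is one observation for each vertex $v\ne o$:

$$(A\theta)_v=a_l\theta_v\quad\text{for }v\text{ of level }l.$$

Put

$$L(\theta)=\kappa\theta_o,\qquad\kappa=\frac t{\sqrt{2h}},\qquad\Theta=\{\theta:|\theta_o|\le\tfrac12\}.$$

The common law $\nu$ of the $\xi_v$ receives mass $a_l^{-q}/(4h)$ at each of $\pm a_l$, for $0\le l\le j$, and has its remaining mass at $0$. Then $E|\xi_v|^q=\frac12$ and $\nu\{0\}\ge\frac12$.

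*Step 3: the moduli.* For $l>j$ we have $\omega_l\le\kappa\le t\le s_l$.

Let $|S|\le l\le j$. Let $Q$ consist of $o$ and of the vertices whose entire path from level $0$ lies in $S$. Then $|Q|\le h$, and $Q$ contains no vertex of level $l$ or more. Let $\mathcal C$ be the set of children of members of $Q$ which are not themselves in $Q$. These vertices lie outside $S$ and have level at most $l$. Their sets of leaves partition the leaves of the tree.

Hence $\delta_o=\sum_{v\in\mathcal C}\delta_v$ for every $\delta\in\mathbb R^d$. Since $b_r/a_r^2\le2/T_r^2$, the Cauchy–Schwarz inequality gives

$$\delta_o^2\le h\max_{r\le l}\frac{b_r}{a_r^2}\sum_{v\notin S}(A\delta)_v^2\le\frac{2h}{T_l^2}\sum_{v\notin S}(A\delta)_v^2 .\tag{4.3}$$

Therefore $\omega_l\le t/T_l\le s_l$.

On the other hand, the vector $\delta$ with all entries $1/d$ has $\delta_o=1$ and

$$\|A\delta\|^2=\sum_{l\le j}\frac{a_l^2}{b_0\cdots b_l}\le hT_0^2 .$$

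Rescaling it gives $\omega_0\ge\kappa/(\sqrt h\,T_0)=s_0/(\sqrt2\,h)$.

*Step 4: a partial coupling.* Identify a leaf $\gamma$ with its path through the levels $0,\dots,j$. Let $\mathbf 1_\gamma\in\mathbb R^d$ be the corresponding unit vector, and put $\Delta_\gamma=A\mathbf 1_\gamma$.

Let $G_\gamma$ be the set of noise vectors which, along $\gamma$, equal $a_l$ on even levels and $0$ on odd levels. The vectors in $G'_\gamma=G_\gamma-\Delta_\gamma$ equal $0$ on even levels and $-a_l$ on odd levels of $\gamma$. Let $M(x)$ and $M'(x)$ count the leaves with $x\in G_\gamma$ and $x\in G'_\gamma$, respectively. Write $P(x)=P(\xi=x)$, and put

$$g(x,\gamma)=\min\Big\{\frac{P(x)}{M(x)},\ \frac{P(x-\Delta_\gamma)}{M'(x-\Delta_\gamma)}\Big\}\quad\text{for }x\in G_\gamma,$$

with $g=0$ otherwise. Then

$$\sum_\gamma g(x,\gamma)\le P(x),\qquad\sum_\gamma g(x+\Delta_\gamma,\gamma)\le P(x).\tag{4.4}$$

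We bound the total mass $\Lambda$ of $g$ from below. Given $G_\gamma$, the vector $\xi-\Delta_\gamma$ has the law of $\xi$ given $G'_\gamma$. Also $P(G_\gamma)=EM/d$ and $P(G'_\gamma)=EM'/d$. By the symmetry of the tree and Jensen's inequality, for any fixed $\gamma$,

$$\Lambda=E\Big[\min\Big\{\frac{EM}{M(\xi)},\frac{EM'}{M'(\xi-\Delta_\gamma)}\Big\}\,\Big|\,G_\gamma\Big]\ge\Big(\frac{E[M\mid G_\gamma]}{EM}+\frac{E[M'\mid G'_\gamma]}{EM'}\Big)^{-1}.\tag{4.5}$$

Let $\nu_r=\nu\{a_r\}$ for even $r$ and $\nu_r=\nu\{0\}$ for odd $r$. Put $\mu_l=\prod_{r\le l}b_r\nu_r$ and $\mu_{-1}=1$, so that $EM=\mu_j$. For $-1\le l\le j$, the paths that share exactly the levels $0,\dots,l$ with $\gamma$ contribute at most $\mu_j/\mu_l$ to $E[M\mid G_\gamma]$. By (4.2), $\mu_l\ge(4h)^{-h}/B(t)$.

So the first ratio on the right of (4.5) is at most $(h+1)(4h)^hB(t)$. Exchanging the parities gives the same bound for the second ratio. Hence

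$$\Lambda\ge\frac1{2(h+1)(4h)^hB(t)}.\tag{4.6}$$

*Step 5: averaging over $\theta$.* Fix a leaf $\gamma_0$. Let $\Gamma_\pm(k)\subset\Theta$ consist of the $\theta$ with $\theta_o=\pm\frac12$ whose entries at all leaves other than $\gamma_0$ are integers in $[-k,k]$. Each of these two sets has $(2k+1)^{d-1}$ elements.

If $\theta\in\Gamma_-(k)$, then $\theta+\mathbf 1_\gamma\in\Gamma_+(k+1)$. The pairs $(\theta,x)$ and $(\theta+\mathbf 1_\gamma,x-\Delta_\gamma)$ of parameter and noise produce the same observation, while their values of $L$ differ by $\kappa$. So any estimator errs by at least $\kappa/2$ for one of them.

Let $\epsilon$ be the left-hand side of (4.1). Summing over $\theta\in\Gamma_-(k)$, $x$ and $\gamma$ with weights $g(x,\gamma)$, and using (4.4), we obtain

$$(2k+1)^{d-1}\Lambda\le\epsilon\big[(2k+1)^{d-1}+(2k+3)^{d-1}\big].$$

Letting $k\to\infty$ gives $\epsilon\ge\Lambda/2$. Together with (4.6) this proves (4.1). $\diamond$

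**Remark 2.** Inequality (4.3) holds on all of $\mathbb R^d$. So the bounds on $\omega_0,\dots,\omega_j$ and the lower bound (4.1) also hold for the unrestricted linear model $\Theta=\mathbb R^d$.

## 5 Linear versus Non-Linear Estimators

If $p>q$, every linear estimator with $m\ne0$ has infinite maximal risk, because $\mathcal P_q$ contains laws without a $p$-th moment. We now determine how far beyond $p=q$ non-linear estimators can go. For $1\le j\le\infty$ put

$$p_j=2\sum_{l=0}^j\varrho^l,\qquad\bar\omega_j=\prod_{l=0}^j\omega_l^{2\varrho^l/p_j}.\tag{5.1}$$

Thus $p_1=q$, and $p_j$ increases to $p_\infty=4/(4-q)$. The number $\bar\omega_j$ is a weighted geometric mean of the moduli. For finite $j$ it is at most $\omega_j$.

**Theorem 5.1** *Let $2<q<4$ and $p>0$.*

(i) *If $1\le j\le\infty$ and $p\le p_j$, then every problem satisfies $R_p(q)\le16\,(20N\bar\omega_j)^p$.*

(ii) *Let $1\le j<\infty$. There is a constant $C$ such that $R_p(q)\le C\omega_j^p$ for all problems if and only if $p\le p_j$. For $p>p_j$ the ratio $R_p(q)/\omega_j^p$ is unbounded even among unrestricted linear models with $\omega_j\le\sqrt2\,(j+1)\,\omega_0$.*

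(iii) *There are exponents $\lambda_l\ge0$ with $\sum_l\lambda_l=p$ and a constant $C$ such that $R_p(q)\le C\prod_l\omega_l^{\lambda_l}$ for all problems if and only if $p\le4/(4-q)$.*

**Proof.** For (i) we may assume $\bar\omega_j<\infty$. Apply Theorem 3.1 with $s_l=\omega_l$ for $l\le j$ and $s_l=\infty$ for $l>j$. Then

$$B(t)\ge\prod_{l=0}^j(t/\omega_l)^{2\varrho^l}=(t/\bar\omega_j)^{p_j}.\tag{5.2}$$

This proves (i) for $p=p_j$, and Jensen's inequality covers smaller $p$. Sufficiency in (ii) and (iii) follows.

For necessity, fix a finite $j\ge1$ and let $t\ge1$. Apply Theorem 4.1 with $s_0=\dots=s_j=1$ and $s_l=t$ for $l>j$. Since $p_j\ge q$, we have $B(t)=t^{p_j}$. The resulting problem has $\omega_j\le1$ and

$$R_p(q)\ge c\,t^{p-p_j},\tag{5.3}$$

where $c>0$ does not depend on $t$. Letting $t\to\infty$ and using Remark 2 proves (ii).

The problem of Theorem 4.1 also has $\prod_l\omega_l^{\lambda_l}\le t^{\sum_{l>j}\lambda_l}$. So the inequality in (iii), together with (5.3), forces $\sum_{l\le j}\lambda_l\le p_j$ for every $j\ge1$. Letting $j\to\infty$ gives $p\le p_\infty$. $\diamond$

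For the quartic loss, $p_j\ge4$ means $\varrho+\dots+\varrho^j\ge1$. This gives the following result.

**Corollary 5.2** *Let $2<q<4$.*

(i) *Inequality (1.4) holds for every problem, with $C=16\cdot120^4$. For $q<3$, no bound $R_4(q)\le C\prod_l\omega_l^{\lambda_l}$ with $\lambda_l\ge0$ and $\sum_l\lambda_l=4$ holds for all problems.*

(ii) *For finite $j\ge2$, a bound $R_4(q)\le C\omega_j^4$ holds for all problems if and only if $q\ge q_j:=2+2x_j$, where $x_j$ is the positive root of $x+\dots+x^j=1$. Here*

$$q_2=1+\sqrt5\approx3.236,\qquad q_3\approx3.087,\qquad q_4\approx3.038,\qquad q_j\downarrow3 .$$

By (2.2) and Theorem 5.1 (i), the risk has the Gaussian order $\omega_0^p$ whenever $p\le p_j$ and $\bar\omega_j/\omega_0$ is bounded. For $p<p_j$ one can also retain the Gaussian risk of a given linear estimator, provided its weights are individually small.

**Theorem 5.3** *Let $1\le j\le\infty$, $1\le p<p_j$, $\varepsilon>0$ and $K<\infty$. There is $\eta>0$, depending only on $p,q,j,\varepsilon,K$, with the following property. Consider a problem with $\bar\omega_j<\infty$, and a linear estimator $L^*=c+\langle m,Y\rangle$ with bias $b(\theta)$ such that*

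$$\|m\|\le K\bar\omega_j,\qquad\max_i|m_i|\le\eta\bar\omega_j .$$

*Then there is an estimator $\hat L$ such that, for all $\theta\in\Theta$, all $\sigma>0$ and all laws in $\mathcal P_q$ with variances at most $\sigma^2$,*

$$E|\hat L-L(\theta)|^p\le E\big|\,b(\theta)+\sigma\|m\|Z\,\big|^p+\varepsilon\bar\omega_j^p,\qquad Z\sim\mathcal N(0,1).\tag{5.4}$$

**Proof.** Rescale $L$ so that $\bar\omega_j=1$, and take $(s_l)$ as in (5.2). Then $s_0\le1$. Given $H\ge2$, choose $k_0\ge1$ with $H\le t_{k_0}<2H$. Run the projections in the proof of Theorem 3.1 from level $k_0$ on, starting with $U_{k_0-1}=L^*$.

If $k^*\le k_0$, then all intervals used contain $L(\theta)$. So the error is at most $\min(|L^*-L(\theta)|,20NH)$.

If $k^*>k_0$, then $F\ge B(t_{k_0})\ge H^{p_j}$. By (3.12) and (5.2), the error is then at most $20NF^{1/p_j}$.

With $\phi(x)=\min(|x|,20NH)^p$, it follows from (3.10) that

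$$E|\hat L-L(\theta)|^p\le E\phi\big(b(\theta)+\langle m,\xi\rangle\big)+16(20N)^pH^{p-p_j}.$$

Fix $H$ so that the last term is at most $\varepsilon/2$.

The function $\phi$ is bounded and Lipschitz. It can therefore be approximated uniformly, within $\varepsilon/8$, by a function with bounded second and third derivatives. For this function, replace the $\xi_i$ one at a time by independent normal variables with the same means and variances (Lindeberg's method). With $r=\min(q,3)$, Taylor's formula bounds the total change of the expectation by

$$C\sum_i|m_i|^r\le CK^2\eta^{r-2},$$

where $C$ does not depend on the problem, on $\theta$ or on the law. For small $\eta$ this is at most $\varepsilon/4$.

Finally, $\phi(x)\le|x|^p$, and $E|b+sZ|^p$ is nondecreasing in $s\ge0$ by convexity. This gives (5.4). $\diamond$

For $p=4$ the main term in (5.4) is

$$b(\theta)^4+6\,b(\theta)^2\sigma^2\|m\|^2+3\sigma^4\|m\|^4 .$$

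This is the risk function whose mini-max problem is solved in [8]. Let $q>3$, choose $j$ with $p_j>4$, and fix $\sigma$. The Gaussian linear mini-max value is then an asymptotic upper bound for the risk under $q$ moments, along any sequence of problems for which $\bar\omega_j/\omega_0$ stays bounded and the mini-max weights satisfy $\max_i|m_i|/\omega_0\to0$.

## 6 Examples

**Example 1.** Consider a linear regression which may be almost saturated. Let $\Theta=\mathbb R^d$ and $L(\theta)=\langle\ell,\theta\rangle$ with $\|\ell\|=1$. Let the entries of $A$ be drawn independently from $\mathcal N(0,1)$ and then held fixed. Assume only that

$$(n-d)/\log n\to\infty .$$

Let $3<q<4$, and choose a finite $j$ with $p_j>4$.

For each $S$ with $|S|\le j$, the variable $\omega(S)^{-2}$ has the $\chi^2$ distribution with $n-|S|-d+1$ degrees of freedom. There are at most $(n+1)^j$ such sets. The exponential tail bound for $\chi^2$ variables and a union bound show that $(n-d)\omega_0^2$ and $(n-d)\omega_j^2$ both tend to one in probability.

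The least squares weights $m=A(A^\top A)^{-1}\ell$ satisfy $\|m\|=\omega_0$. Their direction is uniformly distributed on the sphere, so $\max_i|m_i|/\omega_0\to0$ in probability.

Fix $0<\sigma^2\le\frac12$, and consider the laws in $\mathcal P_q$ with variances at most $\sigma^2$. By Theorem 5.3, the minimax quartic risk over this class is at most

$$\big(3+o_P(1)\big)\frac{\sigma^4}{(n-d)^2}.\tag{6.1}$$

The class contains $\mathcal N(0,\sigma^2)$ noise, for which least squares is minimax. So (6.1) is also a lower bound.

If $d>n/2$, a median over blocks is not available here. Almost surely, fewer than $d$ rows of $A$ never span $\ell$, so no two disjoint sets of observations both identify $L$.

**Example 2.** We illustrate the critical case $q=3$ with a sampled version of the problem of Legostaeva and Shiryaev [12], cf. Example 4 of [8]. Let $Y_i=\theta(i/n)+\xi_i$ and $L(\theta)=\theta(0)$, where

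$$|\theta(0)|\le1,\qquad|\theta(x)-\theta(0)|\le x\quad(0\le x\le1).$$

Suppose that two such functions differ by $\Delta\ge8(l+1)/n$ at zero. Then they differ by at least $\Delta/2$ on $[0,\Delta/4]$. At least $n\Delta/8$ design points of this interval survive $l$ deletions, so the constraint in (2.1) forces $n\Delta^3\le32$. Hence

$$\omega_l\le8(l+1)\,n^{-1/3}\quad\text{for all }l .$$

The pair of functions $(n^{-1/3}-x)_+$ and $0$ shows that $\omega_0\ge n^{-1/3}$. Since $\prod_l(l+1)^{2^{1-l}}<\infty$, inequalities (1.4) and (2.2) give $R_4(3)\asymp n^{-4/3}$.

This design could also be split into blocks. The calculation shows, however, that (1.4) requires only crude estimates of the higher moduli.

## 7 Summary

We have studied the estimation of a linear functional on a convex set from independent centered errors with a bounded $q$-th moment, $2<q<4$. The deletion moduli $\omega_l$ control the attainable tail of the error through the function $B$ of (3.1). An explicit mini-max of linear estimators attains this tail in every problem (Theorem 3.1). Tree designs show that it cannot be improved in terms of the moduli alone, apart from constants depending on the number of deletions involved (Theorem 4.1).

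Stability under $j\ge1$ deletions guarantees a risk of Gaussian order precisely for the powers $p\le2(1+\varrho+\dots+\varrho^j)$ (Theorem 5.1). For the quartic loss, linear estimators need four moments. Non-linear estimators need $1+\sqrt5$ moments for a bound by $\omega_2^4$, and three moments for a bound by a geometric mean of all the $\omega_l^4$ (Corollary 5.2). We have not determined the risk of an individual problem whose moduli grow rapidly.
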